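# Compressive PCA without the Graphs: Hyperbolic Sampling of Non-Linear Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive PCA recovers a matrix from a small submatrix, but it needs two graphs that are normally built from the whole matrix. We show how to do without them. We consider bounded $n\times n$ matrices whose rows and columns each lie within root mean square distance $\epsilon$ of a union of $k$ unknown subspaces of fixed dimension. The noise is Gaussian, with known variance at most one. This model covers biclustered matrices and matrices that are smooth on two unknown manifolds. First, we introduce a non-adaptive pattern of $N$ entries, built from random submatrices of equal area and varying shape. Second, we give a polynomial-time decoder whose mean squared error is at most
$$\epsilon^2+\frac{n+k^2}{N}+\min\Big\{\frac1{\sqrt n},\frac k{\sqrt N}\Big\},$$
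up to logarithmic factors. No incoherence, separation or balance is assumed. For $\epsilon=0$, unit noise and $N\le n^{3/2}$, this is the minimax rate up to logarithms, even among adaptive methods with unlimited computation. Finally, we prove that at unit noise no non-adaptive pattern lets polynomial estimators of polylogarithmic degree avoid the last term. The corresponding upper and lower bounds also match for Hölder-smooth matrices of every fixed smoothness and dimension.

## I. Introduction

The rows and columns of a data matrix often vary along low-dimensional manifolds, or fall into many clusters. Such a matrix can have high linear rank although each row is described by a few numbers. One would like the number of entries read per row to reflect the short description and not the rank.

Compressive PCA (CPCA), introduced by Shahid, Perraudin, Puy and Vandergheynst [1], pursues this aim. It denoises a uniformly sampled submatrix and extends the result along a row graph and a column graph. Two difficulties remain:

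1. The graphs must be supplied, or constructed from the complete data.
2. The error bounds of its fast decoders need small eigenvalue ratios $\lambda_k/\lambda_{k+1}$, as for clustered data. On a fixed compact manifold these ratios tend to one.

Without the graphs, the problem is a form of biclustering or graphon estimation. Consider an $n\times n$ matrix with $k\times k$ constant blocks and $N$ uniformly sampled noisy entries. The minimax mean squared error is $(k^2+n\log k)/N$ [2]; see [3], [4] for smooth and sparse-factor models. The estimators in these works search exponentially many assignments.

Spectral and nuclear-norm methods are efficient, but pay for the rank. Up to logarithms, their error is $nk/N$ for blocks and $(n/N)^{2\alpha/(2\alpha+d)}$ for $\alpha$-smooth matrices with $d$ latent dimensions [5], [6]. Neighbourhood smoothing reaches about $n^{-1/2}$ from a complete matrix [7]. Luo and Gao [8] gave evidence that the gap between efficient and optimal estimators is real.

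These works take the sampling pattern as given. Patterns concentrated on rows and columns have been studied for linear low-rank matrices [9], [10], where the cost per row again grows with the rank. Completion on a union of subspaces has been analysed under incoherence and separation assumptions [11].

### A. The Problem Statement

The authors of [1] ask for efficient recovery of data lying jointly on two manifolds, and whether a few sampled observations and features suffice. Their theory assumes that the graphs are available. We study the remaining case: *if both manifolds are unknown and we may choose $N$ noisy entries, which entries should we read, and what accuracy can we reach in polynomial time?*

### B. Contributions

The rates below concern bounded square matrices in Gaussian noise of known variance at most one, and omit logarithms. Lower bounds are for unit variance.

**1. Hyperbolic sampling:** We read a chain of random submatrices, each about twice as tall and half as wide as the previous one. The pattern depends only on the matrix size and the budget.

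**2. Recovery on unions of subspaces:** Theorem 4 gives the bound in the abstract, in time $N^{O(s)}$ for subspaces of dimension $s$. It also covers rectangular matrices. For example, with $\epsilon=0$, $k=\sqrt n$ and $N=n^{3/2}$, the rank-based bound $nk/N$ is trivial. Our error is $n^{-1/2}$, which is optimal.

**3. Recovery on two unknown manifolds:** For fixed smoothness $\alpha$ and dimension $d$, Corollary 1 gives error
$$N^{-\frac{\alpha}{\alpha+d}}+\frac nN+\min\big\{n^{-1/2},N^{-\frac{\alpha}{2\alpha+d}}\big\}.$$
The exponent of the per-row term $n/N$ no longer depends on $\alpha$ or $d$.

**4. Matching lower bounds:** The first two terms above, and $(n+k^2)/N$ for subspaces, are necessary for every method (Theorem 5). The last term is necessary for low-degree polynomial estimators under every non-adaptive pattern (Theorem 6). A low-degree bound is evidence of computational hardness, not a proof against all efficient algorithms.

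Several ideas have precedents. Propagating information from an oversampled seed is the principle of spatial coupling [12]. Seeds are also used in clustering with noisy queries [13], and repeated adaptive queries remove a computational gap in Gaussian clustering [14]. Here the sampling is non-adaptive, each entry has only one noisy value, and the clusters need not be identifiable. Representing rows by other rows is standard in subspace clustering [15]. Our low-degree bound uses the cumulant method of [16], applied to block models in [8], [17]. Low-degree bounds over all query patterns appear in [18] for planted clique detection.

The main new step is Theorem 1. It halves the number of entries needed to encode a row at almost no loss in accuracy.

## II. A Glimpse of the Method

We observe entries of $Y=X+E$, where $X\in[-1,1]^{p\times n}$ is fixed. The $E_{ij}$ are independent $\mathcal N(0,\sigma^2)$ variables with known $\sigma\le1$. Reading an entry twice returns the same value. The budget satisfies $n+p\le N\le np$.

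For rows, columns and matrices, $\|\cdot\|^2$ is the **mean** of the squared entries. For coefficient vectors, $|u|_1$ and $|u|_2$ are the usual norms. Put $q=\min(n,p)$ and $L=\log(np)$. We write $A\lesssim B$ if $A\le C_sL^CB$, where $C$ is absolute and $C_s$ depends only on $s$, or on $(\alpha,d)$ for manifolds. Orthogonal projections are denoted by $\Pi$.

**Definition 1.** Let $\epsilon=\epsilon_{k,s}(X)$ be the least number such that the rows of $X$ have mean squared distance at most $\epsilon^2$ from some union of $k$ subspaces of dimension at most $s$, and the same holds for the columns. Let $\mathcal U_{k,s}$ be the set of matrices in $[-1,1]^{p\times n}$ with $\epsilon=0$.

If both graphs in [1] have $k$ connected components, their bounded $(k,k)$-low-rank matrices belong to $\mathcal U_{k,1}$.

**Definition 2.** Let $\alpha>0$ and $r=\lceil\alpha\rceil-1$. The class $\mathcal M_{\alpha,d}$ consists of the matrices $X_{ij}=f(\xi_i,\zeta_j)$, with arbitrary points $\xi_i,\zeta_j\in[0,1]^d$. In each argument separately, the derivatives of $f$ of orders $0,\dots,r$ are bounded by one, and those of order $r$ are $(\alpha-r)$-Hölder with constant one.

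The decoder knows $k$ and $s$, or $\alpha$ and $d$. It does not know the subspaces, the points or $f$.

The method has four steps: 1) sample the blocks of Section III; 2) learn to encode a row from successively fewer entries, as in Section IV; 3) encode all rows, and likewise all columns; 4) fit a small bilinear model to these codes, as in Section V.

## III. Hyperbolic Sampling

A *list* of rows is a sequence of independent uniform row indices, and similarly for columns. We write $[p]$ for all rows and $I\times J$ for the block indexed by two lists. All draws below are independent.

**Staircase.** Put
$$m_*=\lceil N/p\rceil,\qquad m_0=m_1=n,\qquad m_{t+1}=\max\{\lceil m_t/2\rceil,m_*\}.$$
Let $T\ge1$ be the first index with $m_T=m_*$. For $1\le t\le T$, draw a list $J_t$ of $m_t$ columns and a list $I_t$ of $M_t=\lceil N/m_t\rceil\le p$ rows. Draw one more list $J_{T+1}$ of $m_*$ columns. Read
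$$I_t\times J_t,\qquad I_t\times J_{t-1}\ \ (t\ge2),\qquad [p]\times J_T,\qquad [p]\times J_{T+1}.$$

**Core.** Put $M_*=\min\{q,\lceil\sqrt N\rceil\}$. Draw lists $I,I'$ of $M_*$ rows and a list $J$ of $M_*$ columns. Let $J'$ consist of $\min(M_*,m_*)$ uniform draws from $J$. Read $I\times J$, $I'\times J$ and $[p]\times J'$.

The full pattern consists of these blocks, the same construction for $X^\top$, and $N$ uniform single entries. There are $O(L)$ blocks, each of area at most $4N$. We absorb the extra factor $O(L)$ into the budget in Theorem 4.

The staircase blocks follow the hyperbola $Mm=N$. They connect the thin strips of CUR sampling through the square submatrix of CPCA.

**Lemma 1.** Outside an event of probability $(np)^{-3}$, the decoder can simulate observations in which every requested position has its own independent $\mathcal N(0,\tau^2)$ noise, where $1\le\tau^2=O(L^3)$.

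*Proof.* See Appendix A.

We work in this model from now on, and assume $k\le\sqrt N$, since the final bound is otherwise trivial. "With high probability" means with failure probability $O((np)^{-3})$. All losses below are $\lesssim np$, so such failures contribute $\lesssim1/N$ to expectations.

## IV. Encoders for the Compressed Data

To see why the area of a block matters, suppose that its $M$ rows have been sorted into $k$ equal clusters. Averaging a cluster divides its noise variance by $M/k$. When a new row is compared with this average on $m$ columns, the product of their noises fluctuates by about $\sqrt{k/(Mm)}$. Doubling $M$ therefore allows us to halve $m$. This section makes that argument work for approximate, unbalanced subspaces.

### A. Scores

Let $x,x_1,\dots,x_M$ be rows of $X$, with $M\le p$. Let $y,y_1,\dots,y_M$ be their observations on a fresh list of $m\le n$ columns. Set $\beta=1/(40L)$ and $\Lambda=C_s\tau^2L/\beta$, with $C_s$ large. For $u\in\mathbb R^M$, define the loss, penalty and score
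$$\ell(u)=\Big\|x-\sum_lu_lx_l\Big\|^2,\qquad w(u)=\Lambda\Big(\frac{1+|u|_1^2}{m}+\frac{|u|_2}{\sqrt m}\Big),$$
$$\psi(u)=\Big\|y-\sum_lu_ly_l\Big\|^2-\tau^2(1+|u|_2^2)+w(u).$$

A *cell* is a subspace of $\mathbb R^M$ with a chosen orthonormal basis of at most $s$ vectors. Its *codes* are the vectors whose coordinates in this basis belong to $[-1,1]\cap(np)^{-2}\mathbb Z$. A cell and its codes are *sparse* if the basis consists of standard basis vectors. The corresponding rows are its *landmarks*.

**Lemma 2.** Fix at most $(np)^{O_s(1)}$ cells before the columns and their noise are drawn. With probability at least $1-(np)^{-5}$, there is a number $\chi$ with $|\chi|\le\Lambda/\sqrt m$ such that all their codes satisfy
$$(1-\beta)\ell(u)\le\psi(u)-\chi\le(1+\beta)\ell(u)+2w(u).\tag{1}$$

*Proof.* See Appendix B.

The fluctuation $\chi$ is common to all codes, so it cancels when codes are compared. We put $\pi_m=\Lambda(1+s^2+\sqrt s)/\sqrt m$. This bounds $|\chi|$, and also $w(u)$ for every sparse code.

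### B. Selecting Landmarks

Let $Q$ be a collection of rows observed on the same $m$ fresh columns. Each sparse cell with landmarks in $Q$ offers a code and a cost to each $i\in Q$. If $i$ is one of its landmarks, it offers the code that represents $i$ by itself, at cost zero. Otherwise it offers its best-scoring code $u$, at cost $2(\psi(u)+\pi_m)$.

Initially every row has code zero and cost one. Add $K_0=\lceil4kL^2\rceil$ cells one at a time, with repetitions allowed. At each step choose the cell that most reduces the total cost, where every row keeps its cheapest offer.

**Lemma 3.** Let $r_i$ be the distance from row $i$ to the union of subspaces in Definition 1. With high probability, the losses $\ell_i$ of the selected codes satisfy
$$\sum_{i\in Q}\ell_i\le C_s\sum_{i\in Q}r_i^2+10\pi_m|Q|.$$

*Proof.* See Appendix C.

The accuracy $\pi_m$ deteriorates as the blocks become narrow. We therefore select landmarks only among rows that the previous stage could not encode.

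### C. From One Block to the Next

An *encoder* $\mathcal E_t$ receives a noisy row on $J_t$. It either abstains, or returns a cell label $c$ and coordinates $a\in\mathbb R^s$. Abstention has price $b_t=\pi_{m_t}/\beta$. Given $\mathcal E_t$ and $J_t$, its risk is
$$\mathcal R_t=\min_{(F_c)}\mathbb E\big[\|x-F_ca\|^2\,\mathbf 1_{\text{encoded}}\big]+b_t\Pr(\text{abstain}).\tag{2}$$
Here $x$ is a uniform row observed with fresh noise, and the $F_c:\mathbb R^s\to\mathbb R^n$ are linear maps. These maps appear only in the analysis. The initial encoder $\mathcal E_0$ always abstains.

**Algorithm 1: construction of $\mathcal E_t$.**

1. Apply $\mathcal E_{t-1}$ to the rows of $I_t$, using $I_t\times J_{t-1}$ if $t\ge2$.
2. For each old label $c$, form $A_c\in\mathbb R^{M_t\times s}$. Its $l$th row is $a_l^\top$ if row $l$ received label $c$, and zero otherwise. The column space of $A_c$ is a new cell.
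3. Add the $K_0$ sparse cells selected from the abstaining rows, using $I_t\times J_t$.
4. To encode a row, minimize $\psi$ over the codes of all these cells. Abstain if the minimum exceeds $b_t$. Otherwise return the cell and the coordinates of the minimizer, padded with zeros if necessary.

The encoder $\mathcal E_t$ has at most $tK_0\lesssim k$ cells.

**Theorem 1.** For $1\le t\le T$,
$$\mathbb E\mathcal R_t\le(1+5\beta)\,\mathbb E\mathcal R_{t-1}+\delta_t,\qquad \delta_t\lesssim\epsilon^2+\frac1{m_t}+\sqrt{\frac kN}.$$

*Proof.* See Appendix D.

The leading factor is essential. There are $O(L)$ stages, so a constant factor per stage would cause a polynomial loss. The factors $1+5\beta$ have a bounded product.

## V. Decoders for Low-Rank Recovery

We give two ways to find a small subspace $\mathcal V\subset\mathbb R^p$ that nearly contains the columns of $X$. It plays the role of the low-frequency eigenspace of the row graph in [1].

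### A. Staircase Decoder

Apply $\mathcal E_T$ to every row, using $[p]\times J_T$. Encode the abstaining rows by landmark selection on $J_{T+1}$. Form the matrices $A_c\in\mathbb R^{p\times s}$ as in Algorithm 1, and let $\mathcal V$ be the sum of their column spaces.

**Theorem 2.** The staircase decoder has $\dim\mathcal V\lesssim k$ and
$$\mathbb E\|X-\Pi_{\mathcal V}X\|^2\lesssim\epsilon^2+\frac pN+\sqrt{\frac kN}+\frac1{\sqrt n}.$$

*Proof.* See Appendix E.

The last term comes from the first block, which cannot be wider than the matrix.

### B. Spectral Decoder

When $k$ is small, the core provides a better start.

1. Let $\mathcal W$ be the row space of a best rank-$ks$ approximation to the noisy block $I\times J$.
2. Project the noisy rows of $I'\times J$ onto $\mathcal W$. Combine them with every sparse code, and clip the entries of each result to $[-1,1]$.
3. For each row of $X$, choose the resulting vector with the least squared error on $J'$, and project it onto $\mathcal W$.
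4. Let $\mathcal V$ be the column space of the $p\times M_*$ matrix so obtained.

**Theorem 3.** The spectral decoder has $\dim\mathcal V\le ks$ and
$$\mathbb E\|X-\Pi_{\mathcal V}X\|^2\lesssim\epsilon^2+\frac pN+\frac k{M_*}.$$

*Proof.* See Appendix F.

### C. Matrix Decoder

Use the staircase decoder if $q^{-1/2}\le k/M_*$, and the spectral decoder otherwise. Apply it to $X$ and $X^\top$ to obtain $\mathcal V$ and $\mathcal V'$. Fit the $N$ single entries by least squares in $\mathcal V\otimes\mathcal V'$, and clip the result to $[-1,1]$.

**Theorem 4.** Let $n+p\le N\le np$, and let the noise be Gaussian with known variance at most one. There is a random pattern of at most $N$ entries, whose law depends only on $(p,n,N)$, with the following property. For all $k,s\ge1$, a decoder running in time $N^{O(s)}$ achieves, for every $X\in[-1,1]^{p\times n}$,
$$\mathbb E\|\hat X-X\|^2\lesssim\epsilon_{k,s}(X)^2+\frac{n+p+k^2}{N}+\min\Big\{\frac1{\sqrt q},\frac{k}{\min(q,\sqrt N)}\Big\}.\tag{3}$$

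**Corollary 1.** Under the same assumptions, let $p=n$ and fix $\alpha,d$. The same pattern has a polynomial-time decoder such that, for every $X\in\mathcal M_{\alpha,d}$,
$$\mathbb E\|\hat X-X\|^2\lesssim N^{-\frac{\alpha}{\alpha+d}}+\frac nN+\min\big\{n^{-1/2},N^{-\frac{\alpha}{2\alpha+d}}\big\}.\tag{4}$$

*Proof.* Both statements are proved in Appendix G.

Since (3) holds for every bounded matrix, it tolerates bounded corruptions made before sampling. Changing a fraction $\varphi$ of the entries within $[-1,1]$ increases $\epsilon$ by at most $2\sqrt\varphi$. The error with respect to the clean matrix therefore gains only a term $\lesssim\varphi$.

**Computational Complexity:** There are $(np)^{O(s)}=N^{O(s)}$ codes to score. The other steps are greedy selection, least squares and singular value decompositions. We count real arithmetic operations and Gaussian draws. Neither the exponent nor the logarithmic factors have been optimized.

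## VI. Limits of Recovery

In this section $p=n$, $\sigma=1$ and $n\le N\le n^2$. The constant $c>0$ is absolute for $\mathcal U_{k,1}$ and depends on $(\alpha,d)$ for $\mathcal M_{\alpha,d}$. Note that $\mathcal U_{k,1}\subset\mathcal U_{k,s}$.

**Theorem 5.** Every method that reads at most $N$ entries, even adaptively, has worst-case expected squared error at least
$$c\min\Big\{1,\frac{n+k^2}N\Big\}\ \text{ on }\mathcal U_{k,1},\qquad c\Big(N^{-\frac\alpha{\alpha+d}}+\frac nN\Big)\ \text{ on }\mathcal M_{\alpha,d}.$$

*Proof.* This is a standard Assouad argument; see Appendix H.

If $N\le n^{3/2}$, then $n^{-1/2}\le n/N$. In this range (3) and (4) are thus minimax optimal on these classes, up to logarithms. The next result accounts for their last terms at all budgets.

**Theorem 6.** Let $\Omega$ be any pattern of at most $N$ entries, chosen independently of the data. Suppose that every $\hat X_{ij}$ is a polynomial of degree at most $D$ in the observed entries. Then the worst-case expected squared error is at least $c(D+1)^{-8}\eta$, where

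1. $\eta=\min\{n^{-1/2},k/\sqrt N\}$ on $\mathcal U_{k,1}$;
2. $\eta=\min\{n^{-1/2},N^{-\alpha/(2\alpha+d)}\}$ on $\mathcal M_{\alpha,d}$;
3. $\eta=\min\{\Delta^{-1/2},k/\Delta\}$ on $\mathcal U_{k,1}$, if every row and column contains at most $\Delta\in[1,n]$ entries of $\Omega$.

*Proof.* See Appendix I.

Part 3 explains why the pattern is uneven. For $k=\sqrt n$ and $N=n^{3/2}$, a pattern with $O(N/n)$ entries in each row and column leaves low-degree estimators with error about $n^{-1/4}$ or more. Hyperbolic sampling reaches $n^{-1/2}$ in polynomial time.

## VII. Conclusion

Non-linear low-rank matrices can be recovered from few entries without knowing or constructing their graphs. For bounded square matrices in unit Gaussian noise, hyperbolic sampling attains the minimax rate, up to logarithms, in polynomial time whenever $N\le n^{3/2}$. For larger budgets, its additional error matches a low-degree lower bound valid for every non-adaptive pattern. The results are theoretical, and the running time is polynomial only for fixed subspace dimension. Unknown or entry-dependent noise variance, nearly linear decoding time, and the computational value of adaptive sampling remain open.

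## Appendix

### A. Proof of Lemma 1

No list is longer than the population from which it is drawn, and the same holds for the $N$ single entries. By Chernoff's bound, outside the stated event no member is drawn more than $CL$ times in any of them. An entry then occurs $O(L^2)$ times per block, and at most $R=\lceil CL^3\rceil$ times overall.

Add independent noise to make $\sigma=1$. We use Gaussian cloning, as in [19]. For each observed entry, draw independent standard Gaussians $Z_1,\dots,Z_R$, with mean $\bar Z$. The variables $Y_{ij}+\sqrt R(Z_a-\bar Z)$ have mean $X_{ij}$ and covariance matrix $RI$, so they are independent. Use one for each request, with $\tau^2=R$. ∎

### B. Proof of Lemma 2

Fix a code $u$, so that $|u|_2\le\sqrt s$. Write $y-\sum_lu_ly_l=z+e-v$, where $z$ is the signal, $e$ is the noise in $y$, and $v$ is the combined noise of the other rows. These three vectors are independent and have independent coordinates. Moreover,
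$$\mathbb Ez_j^2=\ell(u),\qquad |z_j|\le1+|u|_1,\qquad v_j\sim\mathcal N(0,\tau^2|u|_2^2).$$
Put $\chi=\|e\|^2-\tau^2$. With normalized inner products,
$$\psi(u)-w(u)-\chi=\|z\|^2+2\langle z,e-v\rangle-2\langle e,v\rangle+\big(\|v\|^2-\tau^2|u|_2^2\big).$$

Let $\lambda\ge1$. Outside an event of probability $Ce^{-\lambda}$, Bernstein's inequality and the Gaussian tail bound conditional on $z$ give
$$\big|\|z\|^2-\ell(u)\big|\le\frac\beta2\ell(u)+\frac{C(1+|u|_1^2)\lambda}{\beta m},\tag{5}$$
$$2|\langle z,e-v\rangle|\le C_s\tau\|z\|\sqrt{\frac\lambda m}\le\frac\beta4\|z\|^2+\frac{C_s\tau^2\lambda}{\beta m}.\tag{6}$$
The last two terms of the expansion are averages of centered subexponential variables. With the same probability, their absolute values sum to at most $C_s\tau^2|u|_2\lambda/\sqrt m$. Likewise $|\chi|\le C\tau^2\lambda/\sqrt m$.

There are $(np)^{O_s(1)}$ codes. Taking $\lambda=C_sL$ and a union bound proves (1). ∎

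We record one more consequence. Let $\mathcal F$ be a fixed set of $(np)^{O_s(1)}$ known vectors with entries in $[-1,1]$. Let $\hat f\in\mathcal F$ minimize the squared error against $y$ on the sampled coordinates. Applying (5) and (6) with $v=0$ and $|z_j|\le2$ gives, with high probability,
$$\|\hat f-x\|^2\le2\min_{f\in\mathcal F}\|f-x\|^2+C\Lambda/m.\tag{7}$$

### C. Proof of Lemma 3

We first apply the maximal-volume principle [20].

**Lemma 4.** Consider finitely many vectors $x_i$ of norm at most one. Assign to each one of $k$ subspaces of dimension at most $s$, and a number $\rho_i\in[1/(np),3]$ at least as large as its distance to that subspace. Group the vectors by their subspace and by $\lfloor\log_2\rho_i\rfloor$. There are at most $4kL$ groups. Each contains at most $s$ *pivots*, on which every member $x_i$ of the group has a sparse code satisfying
$$\Big\|x_i-\sum_lu_lx_l\Big\|\le(1+3s)\rho_i.$$

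*Proof.* The number of groups is at most $k(\log_2(np)+3)\le4kL$. Project a group onto its subspace. Among the projected vectors, choose a basis of their span with maximal volume. By Cramer's rule, every projected vector has coefficients in $[-1,1]$ in this basis. Undoing the projections costs at most $\rho_i+2s\rho_i$. Rounding the coefficients costs at most $s(np)^{-2}\le s\rho_i$. ∎

Apply Lemma 2 to each $i\in Q$, with all sparse cells on the other members of $Q$. With high probability, all the relevant codes satisfy
$$\ell(u)\le2(\psi(u)+\pi_m)\le3\ell(u)+8\pi_m.$$
Every cost in the selection procedure therefore bounds the corresponding loss. This includes the initial cost, since $\ell(0)\le1$.

Apply Lemma 4 with $\rho_i=r_i+1/(np)$. It gives a reference family of at most $4kL$ cells with total cost at most $C_s\sum r_i^2+9\pi_m|Q|$.

Suppose that the current total exceeds the reference total by $g>0$. Adding the whole reference family would save at least $g$, so one of its cells saves at least $g/(4kL)$. The initial excess is at most $|Q|$. After $K_0$ steps it is at most $e^{-L}|Q|\le\pi_m|Q|$. ∎

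### D. Proof of Theorem 1

Condition on $\mathcal E_{t-1}$ and $J_{t-1}$. Write $\mathcal R_{t-1}=\mathcal L+b_{t-1}\varphi$, where $\varphi$ is the abstention probability. Abbreviate $M=M_t$, $m=m_t$, $b=b_t$ and $\pi=\pi_m$. Let $K\lesssim k$ be the number of old labels. Recall that $Mm\ge N$ and $b\lesssim m^{-1/2}$.

**Step 1: the decision rule.** Let $x_0$ be a fresh uniform row. In (2), choose the maps that send a code $u$ to $\sum_lu_lx_l$. The cost of $x_0$ is then $\ell(\hat u)$ if it receives the code $\hat u$, and $b$ if the encoder abstains.

The inherited cells are independent of $J_t$ and of the noise on it. Lemma 2 therefore applies to these cells together with all possible sparse cells. Put
$$V=\min_u\{\ell(u)+2w(u)\},$$
where $u$ ranges over the codes of $\mathcal E_t$. We use (1) and $|\chi|\le\beta b$.

If the row is encoded, then $(1-\beta)\ell(\hat u)\le\psi(\hat u)-\chi\le(1+\beta)\min(V,b)$. If the encoder abstains, then $(1+\beta)V\ge(1-\beta)b$. In both cases,
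$$\text{cost}\le\frac{1+\beta}{1-\beta}\min(V,b).\tag{8}$$

For the analysis only, also pass $x_0$ through the old encoder, with fresh noise. The rows $x_0,\dots,x_M$, together with their old outputs, are independent and identically distributed.

**Step 2: the old encoder gives $x_0$ a label.** Extend the matrices $A_c$ to include row $0$. Let $H$ be the orthogonal projection of $\mathbb R^{M+1}$ onto the sum of their column spaces. It has one diagonal block of rank at most $s$ for each label, and vanishes on abstaining rows.

Let $h=H_{00}$, and let $g$ be the number of rows carrying the label of row $0$. Put $g=0$ if that row abstains. By exchangeability,
$$\mathbb Eh\le\frac{sK}{M+1},\qquad \mathbb E[gh]\le s.\tag{9}$$
For the second bound, a block with $g_c$ rows contributes at most $sg_c$ to the sum over all rows.

Put $z_l=x_l-\sum_{l'}H_{ll'}x_{l'}$. On encoded rows these are least-squares residuals. Their total squared norm is at most that of $x_l-F_{c_l}a_l$, for any fixed maps $F_c$. Exchangeability gives
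$$\mathbb E\big[\|z_0\|^2\mathbf 1_{\text{old encoder encodes }x_0}\big]\le\mathcal L.\tag{10}$$

If $h\le\beta$, take the leave-one-out weights $u_l=H_{0l}/(1-h)$ for $1\le l\le M$. This vector belongs to the inherited cell with the label of row $0$. Since $H^2=H$,
$$x_0-\sum_lu_lx_l=\frac{z_0}{1-h},\qquad |u|_2^2=\frac h{1-h}\le2h,\qquad |u|_1^2\le2gh.$$
In particular $|u|_2\le1$. Rounding $u$ to a code moves it by at most $\sqrt{sp}\,(np)^{-2}$ in $\ell_1$, and changes $\ell+2w$ by $\lesssim1/N$.

By (10), the expected loss on this event is at most $(1-\beta)^{-2}\mathcal L$. By (9) and Jensen's inequality, the expected penalty is at most
$$\Lambda\Big(\frac{1+2s}m+\sqrt{\frac{2sK}{Mm}}\Big)\lesssim\frac1m+\sqrt{\frac kN}.$$

If $h>\beta$, use $\min(V,b)\le b$. Markov's inequality and $\min(1,a)\le\sqrt a$ bound this contribution by
$$b\sqrt{\frac{sK}{\beta M}}\lesssim\sqrt{\frac kN}.$$

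**Step 3: the old encoder abstains on $x_0$.** Let $\mathcal S$ be any family of $K_0$ sparse cells. For a row and its old output, define
$$\Phi_{\mathcal S}=\mathbf 1_{\text{abstain}}\cdot\min\Big\{b,\ \min_{u\text{ a code of }\mathcal S}\ell(u)\Big\}.$$
Let $\mu_{\mathcal S}$ be its mean for a fresh row, given the landmarks.

We use a sample-compression argument [21]. There are at most $(M+1)^{sK_0}$ families. For a fixed family, condition on its landmarks. The other $M'\ge M-sK_0$ rows give independent values of $\Phi_{\mathcal S}\in[0,b]$. Each satisfies $\mathbb Ee^{-\Phi_{\mathcal S}/b}\le e^{-\mu_{\mathcal S}/(2b)}$. Their sum is therefore at least $M'\mu_{\mathcal S}/2-b\lambda$, except with probability $e^{-\lambda}$.

A union bound and $\mu_{\mathcal S}\le b$ show that, with high probability, all families satisfy
$$\mu_{\mathcal S}\le\frac2M\sum_{l=1}^M\Phi_{\mathcal S}(l)+b\min\Big\{1,\frac{CsK_0L}M\Big\}.$$
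The last term is $\lesssim\sqrt{k/N}$. For the selected family, Lemma 3 bounds the expectation of the first term by $C_s\epsilon^2+20\pi\varphi$, apart from the negligible failure event. The penalties add at most $2\pi\varphi$. Since $m_t\ge m_{t-1}/2$,
$$22\pi\varphi\le22\sqrt2\,\pi_{m_{t-1}}\varphi\le b_{t-1}\varphi.$$

Steps 2 and 3 together give
$$\mathbb E\min(V,b)\le(1-\beta)^{-2}\mathcal R_{t-1}+\delta,\qquad\delta\lesssim\epsilon^2+\frac1m+\sqrt{\frac kN}.$$
Combine this with (8) and $(1+\beta)/(1-\beta)^3\le1+5\beta$, and remove the conditioning. ∎

### E. Proof of Theorem 2

We have $\mathcal R_0=b_0\lesssim n^{-1/2}$, $T=O(L)$ and $1/m_t\le p/N$. Iterating Theorem 1 gives
$$\mathbb E\mathcal R_T\lesssim\epsilon^2+\frac pN+\sqrt{\frac kN}+\frac1{\sqrt n}.$$
The rows encoded by $\mathcal E_T$ contribute the first term of (2) to the expected error. By Lemma 3, the others contribute at most $C_s\epsilon^2$ plus $10\pi_{m_T}\le b_T$ times their expected fraction, apart from the negligible failure event.

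There are thus linear maps $F_c$ such that the matrix with rows $F_{c_i}a_i$ has the claimed error. Its columns lie in $\mathcal V$, so $\Pi_{\mathcal V}X$ is at least as close to $X$. Finally, $\dim\mathcal V\le s(T+1)K_0\lesssim k$. ∎

### F. Proof of Theorem 3

**Lemma 5.** Let $x,x_1,\dots,x_M$ be independent, identically distributed vectors of norm at most one. Suppose that their mean squared distance to a fixed subspace of dimension at most $ks$ is $e^2$. Let $\hat x_l$ be estimates of the $x_l$, with the sample and estimates independent of $x$, and let $\mathcal Z$ be their span. Then
$$\mathbb E\operatorname{dist}^2(x,\mathcal Z)\lesssim e^2+\frac1M\sum_l\mathbb E\|\hat x_l-x_l\|^2+\frac kM.$$

*Proof.* Let $z,z_l$ be the projections onto the fixed subspace. On that subspace, let $\Sigma$ and $\hat\Sigma$ be their population and sample second-moment operators. Put $\lambda=C_sL/M$. We may assume $\lambda\le1$.

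The matrix Chernoff bound [22] states that an average of $M$ independent positive semidefinite $r\times r$ matrices, each with mean $I$ and norm at most $B$, dominates $I/2$ except with probability $re^{-M/(8B)}$. Apply it to
$$(\Sigma+\lambda I)^{-1/2}(z_l\otimes z_l+\lambda I)(\Sigma+\lambda I)^{-1/2},$$
with $B=2/\lambda$. With high probability, $\Sigma\preceq2\hat\Sigma+\lambda I$. Taking the trace against $I-\Pi_{\mathcal Z}$ gives
$$\mathbb E_x\operatorname{dist}^2(z,\mathcal Z)\le\frac2M\sum_l\operatorname{dist}^2(z_l,\mathcal Z)+\lambda ks.$$
Now use $\operatorname{dist}(z_l,\mathcal Z)\le\|z_l-x_l\|+\|x_l-\hat x_l\|$ and $\mathbb E\|x-z\|^2=e^2$. ∎

Write $M=M_*$. Projecting each row of $X$ onto its nearest subspace gives a matrix $X^\circ$ of rank at most $ks$, with $\|X-X^\circ\|\le\epsilon$. Let $x_i'$ be row $i$ restricted to $J$.

**The subspace $\mathcal W$.** Let $A$ and $A^\circ$ be the blocks $I\times J$ of $X$ and $X^\circ$. Let $Z$ be the noise on this block, and $\hat A$ the best rank-$ks$ approximation of $A+Z$. Optimality gives, in unnormalized norms,
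$$\|\hat A-A\|_F^2\le\|A^\circ-A\|_F^2+2\sqrt{2ks}\,\|Z\|_{\rm op}\|\hat A-A^\circ\|_F.$$
Since $\mathbb E\|Z\|_{\rm op}^2\le C\tau^2M$, it follows that $\mathbb E\|\hat A-A\|^2\lesssim\epsilon^2+k/M$. Apply Lemma 5 conditionally on $J$, and then average over $J$. For a uniform row $x_0'$,
$$\mathbb E\operatorname{dist}^2(x_0',\mathcal W)\lesssim\epsilon^2+k/M.\tag{11}$$

**The candidates.** Let $\rho_i$ be the sum of $1/(np)$, $\operatorname{dist}(x_i',\mathcal W)$, and the distance from $x_i'$ to its own subspace restricted to $J$. Then $\mathbb E\rho_0^2\lesssim\epsilon^2+k/M$.

Condition on $J$ and $\mathcal W$, and apply Lemma 4 to $x_0'$ and the rows of $I'$. Only pivots can lack the stated representation by other members of their group. By exchangeability, $x_0'$ has such a representation except with probability $4skL/(M+1)$. Choose it as a function of the row indices, independently of the noise on $I'\times J$.

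After projection onto $\mathcal W$, each noisy landmark used in this representation has expected squared error at most $4\rho_0^2+\tau^2ks/M$. Clipping cannot increase the error of the combination. In the exceptional case, the zero candidate has error at most one. The best candidate therefore has expected squared error $\lesssim\epsilon^2+k/M$.

**The subspace $\mathcal V$.** By (7) and (11), Step 3 of the decoder estimates the block $[p]\times J$ with expected squared error $\lesssim\epsilon^2+k/M+p/N$. The columns of this block are independent uniform columns of $X$. Lemma 5, with the column space of $X^\circ$ as the fixed subspace, completes the proof. ∎

### G. Proofs of Theorem 4 and Corollary 1

We use [23, Theorem 11.3]. Suppose that a regression function $f$ is bounded by one and the conditional noise variance is at most $\tau^2$, where $\tau\ge1$. From $N$ independent, identically distributed samples, least squares in a linear space $\mathcal F$, clipped to $[-1,1]$, has expected squared $L^2$ error at most
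$$8\inf_{g\in\mathcal F}\|g-f\|^2+C\tau^2\frac{(1+\log N)\dim\mathcal F}{N}.$$

The single entries are independent of $\mathcal V$ and $\mathcal V'$, so this applies to $\mathcal F=\mathcal V\otimes\mathcal V'$. We have $\dim\mathcal F\lesssim k^2$ and
$$\|X-\Pi_{\mathcal V}X\Pi_{\mathcal V'}\|\le\|X-\Pi_{\mathcal V}X\|+\|X-X\Pi_{\mathcal V'}\|.$$
Insert Theorem 2 or Theorem 3 for both sides. The additional term in Theorem 2 is absorbed because
$$\sqrt{\frac kN}=\Big(\frac{k^2}N\Big)^{1/4}\Big(\frac qN\Big)^{1/4}\Big(\frac1{\sqrt q}\Big)^{1/2}\le\frac{k^2}N+\frac qN+\frac1{\sqrt q}.$$

This proves (3) with $O(NL)$ entries. To respect the budget, run the construction with $N'=\lfloor N/(CL)\rfloor$, which changes only logarithmic factors. If $N'<n+p$ or $k>\sqrt{N'}$, output zero, which already satisfies (3). Also output zero on the exceptional event of Lemma 1. This proves Theorem 4.

For the corollary, divide $[0,1]^d$ into at most $k$ cubes of side $O(k^{-1/d})$. Expand $f$ in its first argument, to order $r=\lceil\alpha\rceil-1$, about the center $\xi^0$ of each cube. Every row whose point lies in that cube is within $O(k^{-\alpha/d})$ of the span of the vectors
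$$\big(\partial_\xi^af(\xi^0,\zeta_j)\big)_{j\le n},\qquad|a|\le r.$$
The same holds for columns. With $s=\binom{d+r}{d}$, we obtain $\epsilon_{k,s}^2=O(k^{-2\alpha/d})$.

Taking $k=\lceil N^{d/(2\alpha+2d)}\rceil$ in (3) gives error $\lesssim N^{-\alpha/(\alpha+d)}+n/N+n^{-1/2}$. Taking $k=\lceil N^{d/(4\alpha+2d)}\rceil$ gives error $\lesssim N^{-\alpha/(2\alpha+d)}+n/N$. The better choice yields (4). ∎

### H. Proof of Theorem 5

**Lemma 6.** A matrix with at most $2k$ distinct rows, at most $2k$ distinct columns, and entries bounded by $c_{\alpha,d}k^{-\alpha/d}$ belongs to $\mathcal M_{\alpha,d}$.

*Proof.* Choose $2k$ disjointly supported translates $\phi_a$ of a smooth bump of width comparable to $k^{-1/d}$. Let them take values in $[0,1]$ and equal one at their centers. If $B_{ab}$ is the entry for row type $a$ and column type $b$, put $f(\xi,\zeta)=\sum B_{ab}\phi_a(\xi)\phi_b(\zeta)$. Each section has Hölder norm $O(k^{\alpha/d}\max|B_{ab}|)$. Place the latent points at the centers. ∎

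Take $G$ disjoint groups of entries, each of size at least $n^2/(4G)$. Set $X=\gamma\omega_g$ on group $g$, with independent uniform signs $\omega_g$, and zero elsewhere. Assume $\gamma^2\le\min\{1,G/(4N)\}$.

Let $N_g$ be the number of entries read in group $g$. By the chain rule, flipping $\omega_g$ gives Kullback–Leibler divergence $2\gamma^2\mathbb E_\omega N_g$ between the two laws of the observations. Its average over $g$ and $\omega$ is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

Every estimator therefore gets at least a quarter of the signs wrong on average. Applying this to the signs of the group means of $\hat X$ gives expected squared error at least $\gamma^2/16$.

First take the $n$ rows as groups. Then take a $k\times k$ array of blocks of side $\lfloor n/k\rfloor$, reducing $k$ to $n$ if necessary. Both families lie in $\mathcal U_{k,1}$, which proves the first bound.

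For $\mathcal M_{\alpha,d}$, use rows with $\gamma^2=cn/N$, and blocks with $k=\lceil N^{d/(2\alpha+2d)}\rceil$ and $\gamma^2=cN^{-\alpha/(\alpha+d)}$. Lemma 6 shows that both families belong to the class. ∎

### I. Proof of Theorem 6

Condition on $\Omega$. The prior below does not depend on it.

**The prior.** Put $k_0=\lceil\eta\sqrt N\rceil$ in parts 1 and 2, and $k_0=\lceil\eta\Delta\rceil$ in part 3. The number being rounded is at least one, and in every case $k_0\eta\le2$. Let
$$\gamma^2=\theta\eta,\qquad\theta=c_0(2D+2)^{-8},\qquad 0<c_0\le1/64.$$
Draw uniform labels $z_i,z_j'\in\{1,\dots,k_0\}$, uniform signs $\omega_i,\omega_j'$, and a uniform $k_0\times k_0$ sign matrix $B$, all independently. Set
$$X_{ij}=\gamma\,\omega_i\omega_j'B_{z_iz_j'}.$$
In parts 1 and 3 we have $k_0\le k$, so $X\in\mathcal U_{k,1}$. In part 2 we have $k_0\le2N^{d/(4\alpha+2d)}$, so Lemma 6 gives $X\in\mathcal M_{\alpha,d}$ for small enough $c_0$.

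We allow the estimator to know $B$. By [16, Theorem 2.2], in unit additive Gaussian noise every polynomial of degree at most $D$ satisfies
$$\mathbb E[(\hat X_e-X_e)^2\mid B]\ge\gamma^2-\sum_{|G|\le D}\frac{\kappa_{e,G}^2}{G!}.\tag{12}$$
Here $G$ ranges over multisets of entries of $\Omega$, and $G!\ge1$ is the product of the factorials of the multiplicities. The number $\kappa_{e,G}$ is the joint cumulant, given $B$, of $X_e$ and the entries listed in $G$.

**Bounding a cumulant.** View $G+e$ as a bipartite multigraph on rows and columns. The cumulant vanishes if this graph is disconnected, by independence. It also vanishes if some degree is odd, by flipping that vertex's sign. Otherwise the graph has an even number $2t\le D+1$ of edges. If it has $v$ vertices, we claim that
$$\mathbb E_B\kappa_{e,G}^2\le(4t)^{6t}\gamma^{4t}k_0^{2(t+1-v)}.\tag{13}$$

Expand the cumulant as a sum, over partitions of its edges, of products of moments. The absolute values of the coefficients sum to at most $(2t)^{2t}$. A term of the square involves two partitions. Give each of their parts its own independent labels. This produces a multigraph $\Gamma$ with $4t$ edges, the disjoint union of all the parts. Averaging over the vertex signs contributes zero or one.

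Averaging over $B$ gives zero unless the edges of $\Gamma$ can be paired so that paired edges have equal labels at both ends. There are at most $(4t)^{2t}$ pairings. Fix one, and identify the corresponding endpoints.

Suppose that $\Gamma$ has $v_\Gamma$ vertices and $c_\Gamma$ components. The quotient has at most $2t$ distinct edges and $c_\Gamma$ components, hence at most $2t+c_\Gamma$ vertices. The required equalities of labels thus have probability at most $k_0^{2t-(v_\Gamma-c_\Gamma)}$.

The number $v_\Gamma-c_\Gamma$ is the size of a spanning forest of $\Gamma$. For either partition, spanning forests of its parts together connect $G+e$. Therefore $v_\Gamma-c_\Gamma\ge2(v-1)$, which proves (13).

**Counting the terms.** Delete $e$ from an Euler circuit of $G+e$. This leaves a walk in $\Omega$ with $2t$ vertex positions, from a row to a column. The walk determines $(e,G)$. There are at most $(2t)^{2t}$ patterns of coincidences among its positions. Let $W$ be the number of walks with a given pattern on $v$ vertices. We show that
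$$W\,k_0^{2(t+1-v)}\le4n^2\eta\,(2/\eta)^{2t}.\tag{14}$$

In parts 1 and 2, let $\nu$ be the size of a maximum matching in the graph of the pattern. Placing the matched edges and then the other vertices gives $W\le N^\nu n^{v-2\nu}$. By König's theorem, the graph has an independent set of size $v-\nu$. Its vertices cannot occupy consecutive positions of the walk, so $v-\nu\le t$. Since $N\le k_0^2/\eta^2$ and $n\le\eta^{-2}$,
$$W\,k_0^{2(t+1-v)}\le k_0^2\,(k_0\eta)^{2(t-v+\nu)}\,\eta^{-2t}.$$
Now $k_0\eta\le2$ and $k_0^2\le4\eta^2N\le4n^2\eta$ give (14).

In part 3, following the walk gives $W\le n\Delta^{v-1}$. Since $\Delta\le k_0/\eta$,
$$W\,k_0^{2(t+1-v)}\le n\,(k_0\eta)^{2t+1-v}\,\eta^{-2t}.$$
Here $2\le v\le2t$ and $\eta\ge1/n$, so (14) again follows.

**Summation.** By (13), (14) and $4t\le2D+2$,
$$\sum_e\sum_{|G|\le D}\mathbb E_B\kappa_{e,G}^2\le4n^2\eta\sum_{t\ge1}\big(4(2D+2)^8\theta^2\big)^t\le32n^2\eta(2D+2)^8\theta^2\le\frac{n^2\gamma^2}2.$$
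Averaging (12) over $B$ and the $n^2$ entries gives expected squared error at least $\gamma^2/2$ under the prior. The worst-case error is at least as large. ∎
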